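# Convex minimization without the mirror map: a square-root law at low accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mirror descent can minimize a Lipschitz convex function with a number of subgradients almost independent of the dimension $n$, if it is supplied with a good mirror map. We ask what a polynomial-time method can do when such a map is only known to exist. The function can be queried anywhere in $\mathbb R^n$, and the feasible set and the norm are given by oracles. If the mirror descent estimate guarantees success in $O(N)$ steps, a new randomized method succeeds with $O(\sqrt n\,N^{7/4}\ln(2nN))$ subgradients and polynomially many real arithmetic operations. For $N$ of order $\ln n$, this is optimal in the worst case up to logarithmic factors, and deterministic polynomial-time methods need $\Omega(n/\ln n)$ subgradients. A polynomial loss persists for explicit sets. If one-way permutations exist, then for each $\alpha<1/5$ there are sets with polynomial-time linear optimization on which mirror descent needs $O(\ln n)$ subgradients and every polynomial-time method needs more than $n^\alpha$.

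*Keywords:* Nonsmooth convex minimization; Mirror descent; Randomized smoothing; Oracle complexity; Computational lower bounds

## 1. Introduction

This paper concerns the convex program

$$\text{(P)}\qquad f^*=\min\{f(x):x\in X\},\qquad X\subset\mathbb R^n,\quad n\ge2,$$

with lengths measured in an arbitrary norm $\|\cdot\|$, whose dual is $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $h_X(w)=\max_{x\in X}\langle w,x\rangle$. The letter $C$ denotes absolute constants.

A *mirror map* is a continuous function $\psi$ on $X$ that is 1-strongly convex for $\|\cdot\|$ and, as in [5], either continuously differentiable or essentially smooth. Its *range* is $\max_X\psi-\min_X\psi$.

**Assumption A.**

(a) $X$ is compact and convex. Both $X$ and the unit ball of $\|\cdot\|$ contain $rB$ and lie in $RB$, for known $r,R>0$.

(b) $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz for $\|\cdot\|$, with $L$ known. A *subgradient call* at $x\in\mathbb R^n$ returns $f(x)$ and some $f'(x)\in\partial f(x)$.

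(c) A number $\Theta$ is known such that some mirror map has range at most $\Theta$. The map itself is not given.

(d) A *geometry call* at $w$ returns $\|w\|$ with a subgradient, $h_X(w)$ with a maximizer, $\operatorname{dist}(w,X)=\min_{x\in X}\|w-x\|$ with a minimizer and a subgradient, and the Euclidean projection of $w$ onto $X$.

Both oracles are fixed before the method starts. The goal is an $\varepsilon$-solution, that is, a point $x\in X$ with $f(x)-f^*\le\varepsilon$.

Given the map in (c), $k$ steps of the mirror descent method of Nemirovski and Yudin [25], with a stepsize tuned to $k$, give an error of at most $L\sqrt{2\Theta/k}$; see Beck and Teboulle [5, Section 4]. Thus $\lceil 2N\rceil$ subgradients suffice, where

$$N=L^2\Theta/\varepsilon^2 .$$

On the simplex with the $\ell_1$ norm, $\Theta=O(\ln n)$, which makes low-accuracy problems with millions of variables tractable [6]. The attraction of the entropy in [5] is that it combines this small range with an explicit step. Beck and Teboulle point out that, in general, the method is only as useful as our ability to compute with $\psi$ and to control its constants. This raises a basic question: *whenever an almost dimension-free estimate exists, can some efficient method attain it?*

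The existence of good mirror maps is well understood through martingale type [28]. Gatmiry, Schneider and Jegelka [11] compute a nearly optimal one for symmetric sets in time $(nR/r)^{O(n^2)}$. They also show that testing strong convexity is hard, which does not exclude an efficient optimization method. Lower bounds for projection-free methods [21,30] concern Euclidean problems and disappear once projections are available. Hazan and Koren [16] prove a computational lower bound for online learning, but it is polynomial in the number of experts. On the positive side, the recent efficient methods of [22,23] are designed for $\ell_p$ geometries. Vaidya's deterministic cutting plane method [29] works for every geometry and uses $O(n\ln(2nNR/r))$ subgradients. We know of no published polynomial-time method that uses $o(n)$ subgradients under Assumption A, even for $N=O(\ln n)$.

We show that the answer to the question is negative, and we determine the exponent of the loss at low accuracy.

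1. Under Assumption A, a randomized method finds an $\varepsilon$-solution with $O(\sqrt n\,N^{7/4}\ln(2nN))$ subgradients and polynomially many geometry calls and real arithmetic operations (Theorem 4.1).
2. Every randomized method with polynomially many geometry calls needs $\Omega(\sqrt{n/\ln n})$ subgradients on some instance with $N=O(\ln n)$ (Theorem 5.1).
3. For deterministic methods the corresponding bound is $\Omega(n/\ln n)$, so Vaidya's method is nearly optimal among them (Theorem 5.2).
4. If one-way permutations exist, a lower bound $n^\alpha$, for any fixed $\alpha<1/5$, holds against polynomial-time algorithms that are given a complete description of $X$ (Theorem 6.1).

Hence, for $N$ between a large multiple of $\ln n$ and any power of $\ln n$, the worst-case number of subgradients needed in polynomial time under Assumption A is $\sqrt n$ with randomization and $n$ without it, up to logarithmic factors. We do not determine the optimal dependence on $N$.

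Section 2 records the two consequences of Assumption A(c) that we use. The method is described in Section 3 and analyzed in Section 4. Section 5 proves the oracle lower bounds, and Section 6 treats explicit sets. The last section lists open questions.

## 2. What the existence of a mirror map implies

Put $K=X-X$. Then $h_K(g)=h_X(g)+h_X(-g)$ is a norm, and its dual is the gauge $\|\cdot\|_K$ of $K$.

Recall that a closed proper convex function is $\beta^{-1}$-strongly convex for $\|\cdot\|$ if and only if its conjugate $\varphi$ is $\beta$-smooth for $\|\cdot\|_*$ (see [17]). The latter means that

$$\varphi(y+w)\le\varphi(y)+\langle\nabla\varphi(y),w\rangle+\tfrac\beta2\|w\|_*^2 .$$

The next facts are standard; compare [28].

**Proposition 2.1.** *Under Assumption A:*

(a) $\|z\|\le\sqrt{8\Theta}$ *for all $z\in K$.*

(b) *Independent centered random vectors $W_i$ satisfy*
$$\mathbb E\,h_X\Big(\sum_iW_i\Big)\le\Big(2\Theta\sum_i\mathbb E\|W_i\|_*^2\Big)^{1/2}.$$

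**Proof.** Take a mirror map with $\min_X\psi=0$ and $\max_X\psi\le\Theta$. For $x,y\in X$,
$$\tfrac18\|x-y\|^2\le\tfrac12\psi(x)+\tfrac12\psi(y)-\psi\big(\tfrac{x+y}2\big)\le\Theta,$$
which is (a).

The conjugate $\psi^*(y)=\max_{x\in X}\{\langle y,x\rangle-\psi(x)\}$ is 1-smooth, vanishes at $0$, and satisfies $h_X\le\psi^*+\Theta$. Adding the $W_i$ one at a time gives, for $\lambda>0$,
$$\lambda\,\mathbb E\,h_X\Big(\sum_iW_i\Big)\le\Theta+\frac{\lambda^2}2\sum_i\mathbb E\|W_i\|_*^2 .$$
Optimizing over $\lambda$ gives (b). □

Until the end of Section 4 we rescale the norm and $f$ so that $\Theta=1/8$ and $L=1/2$. This leaves $N$ unchanged and gives $\varepsilon=(32N)^{-1/2}$. Proposition 2.1 then yields

$$h_K\le\|\cdot\|_*,\qquad \mathbb E\,h_K\Big(\sum_iW_i\Big)\le\Big(\sum_i\mathbb E\|W_i\|_*^2\Big)^{1/2}.\tag{2.1}$$

Fix a solution $x^*$ of (P), and put
$$F(x)=f(x)+\tfrac12\operatorname{dist}(x,X).$$
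This function is convex and 1-Lipschitz, and $F(x^*)=f^*$. One call to each oracle gives a subgradient $F'(x)$. If $\bar x\in X$ is nearest to $x$ in the norm $\|\cdot\|$, then $f(\bar x)\le F(x)$. It therefore suffices to minimize $F$ over $\mathbb R^n$.

## 3. The denoised subgradient algorithm (DSA)

We first choose Euclidean coordinates adapted to the norm. Let $U$ have density $\mu(u)$ proportional to $e^{-\|u\|}$, a distribution used for another purpose in [15]. The variable $\|U\|$ has the Gamma$(n)$ law, so $\mathbb E\|U\|=n$ and $\mathbb E\|U\|^2=n(n+1)$.

Let $Z$ be the gradient of $\|\cdot\|$ at $U$. It exists almost surely, and $\|Z\|_*=1$. Take $m_1=100n^3$ independent copies $Z_i$ and put
$$H_0=\mathbb E\,ZZ^T,\qquad H=\frac1{m_1}\sum_{i=1}^{m_1}Z_iZ_i^T .$$

**Proposition 3.1.** *The matrix $H_0$ is positive definite, and $g^TH_0^{-1}g\le n(n+1)\|g\|_*^2$ for all $g$. With probability at least $19/20$ we have $H\succeq H_0/4$.*

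**Proof.** Integration by parts gives $\mathbb E[\langle g,U\rangle Z]=g$. By the Cauchy–Schwarz inequality,
$$\langle g,h\rangle^2\le n(n+1)\|g\|_*^2\,h^TH_0h\qquad\text{for all }g,h.$$
Taking $h=g$, and then $h=H_0^{-1}g$, proves the first sentence.

The vector $\tilde Z=H_0^{-1/2}Z$ therefore satisfies $|\tilde Z|^2\le2n^2$ and $\mathbb E|\tilde Z|^2=n$. So the squared Frobenius norm of $H_0^{-1/2}HH_0^{-1/2}-I$ has mean at most $\mathbb E|\tilde Z|^4/m_1\le1/50$. By Markov's inequality it exceeds $(3/4)^2$ with probability less than $1/20$. □

From now on we condition on $Z_1,\dots,Z_{m_1}$, assume $H\succeq H_0/4$, and change coordinates linearly so that $H=I$. Then $H_0\preceq4I$. Until the end of Section 4, $|\cdot|$ refers to these coordinates.

Assume $N\ge1$ and set
$$\delta=\frac\varepsilon9,\qquad \sigma=\frac\delta n,\qquad \gamma=\delta\sigma,\qquad T=\lceil\sqrt n\,\delta^{-3/2}\rceil .$$
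Note that $\delta\le1/4$ and $\gamma T\le2\sqrt{\delta/n}\le1$.

We smooth the objective by convolution, as in [10]. We smooth linear minimization over $X$ by a random perturbation, as in [1,18]. With $\zeta$ a standard Gaussian vector, define
$$G(x)=\mathbb E\,F(x+\sigma U),\qquad \Phi(\theta)=\mathbb E\min_{x\in X}\langle\theta+\zeta,x\rangle .$$
Both functions are differentiable, $G$ is convex, and
$$\nabla G(x)=\mathbb E\,F'(x+\sigma U),\qquad \nabla\Phi(\theta)=\mathbb E\operatorname*{argmin}_{x\in X}\langle\theta+\zeta,x\rangle\in X .$$

**Proposition 3.2.**

(a) *We have $F\le G\le F+\delta$, and*
$$h_K(\nabla G(x)-\nabla G(x'))\le2|x-x'|/\sigma\qquad\text{for all }x,x'.$$

(b) *We have $\Phi(0)\ge-1/2$ and $\Phi(\theta)\le\langle\theta,x^*\rangle$. Moreover, for all $\theta,p$ and $a\ge0$,*
$$a\langle p,\nabla\Phi(\theta)\rangle\le\Phi(\theta+ap)-\Phi(\theta)+\tfrac14a^2h_K(p)|p| .$$

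**Proof.** (a) The bounds on $G$ follow from Jensen's inequality and $\sigma\mathbb E\|U\|=\delta$. For every $h$,
$$\int|\mu(u-h)-\mu(u)|\,du\le\int|\langle\nabla\mu(u),h\rangle|\,du=\mathbb E|\langle Z,h\rangle|\le2|h| .$$
Now $\nabla G(x)=\int F'(\sigma u)\,\mu(u-x/\sigma)\,du$, and $h_K(F')\le1$ by (2.1). The last claim follows.

(b) Since $H=I$, the vector $\zeta$ has the law of $m_1^{-1/2}\sum_i\xi_iZ_i$ with independent standard normal $\xi_i$. Hence (2.1) gives $-\Phi(0)=\frac12\mathbb E\,h_K(\zeta)\le\frac12$. Choosing $x=x^*$ in the minimum gives the second claim.

The function $\langle p,\cdot\rangle$ has oscillation $h_K(p)$ on $X$. The total variation distance between the laws of $\zeta$ and $\zeta+\lambda p$ is at most $\lambda|p|/2$. Therefore
$$\langle p,\nabla\Phi(\theta)-\nabla\Phi(\theta+\lambda p)\rangle\le\tfrac12\lambda|p|\,h_K(p).$$
Integrate over $0\le\lambda\le a$. □

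The obstacle to using $\Phi$ in place of $\psi^*$ is the factor $|p|$ in (b), because subgradients can be very long in our coordinates. However, by (2.1) a small sample estimates $\nabla G$ accurately in the norm $h_K$. We replace that estimate by the shortest vector $p$ close to it in $h_K$, a step reminiscent of the denoising in [27]. If $p$ is still long, duality supplies a direction along which $G$ decreases in proportion to $|p|$. Indeed, the minimax theorem gives

$$\min\{|p|:h_K(g-p)\le3\delta\}=\max_{|u|\le1}\{\langle g,u\rangle-3\delta\|u\|_K\}.\tag{3.1}$$

An accelerated coupling [2,26] makes this gain cancel the loss in (b).

**DSA.** Let $a_t=\gamma t$, $A_t=\gamma t(t+1)/2$, $m_2=\lceil20nT/\delta^2\rceil$ and $m_3=\lceil16\delta^{-2}\ln(20T)\rceil$. Start from $y_0=\theta_0=0$. For $t=1,\dots,T$:

1. Let $z_t$ be the average of $m_2$ minimizers of $\langle\theta_{t-1}+\zeta,\cdot\rangle$ over $X$, each with a fresh $\zeta$. Put $x_t=(A_{t-1}y_{t-1}+a_tz_t)/A_t$.
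2. Let $g_t$ be the average of $m_3$ vectors $F'(x_t+\sigma U)$, each with a fresh $U$.
3. Using (3.1), find $p_t$ and $u_t$ with
$$h_K(g_t-p_t)\le3\delta,\qquad|u_t|\le1,\qquad\langle g_t,u_t\rangle-3\delta\|u_t\|_K\ge|p_t|-\delta .\tag{3.2}$$
4. Put $y_t=x_t-\gamma u_t$ and $\theta_t=\theta_{t-1}+a_tp_t$.

Return a point of $X$ nearest to $y_T$ in the norm $\|\cdot\|$.

## 4. Convergence analysis

We first control the sampling errors, and then the decrease in Step 4.

**Lemma 4.1.** *With probability at least $9/10$, for all $t\le T$,*

$$\|z_t-\nabla\Phi(\theta_{t-1})\|_K\le\delta,\qquad h_K(g_t-\nabla G(x_t))\le\delta .\tag{4.1}$$

**Proof.** In each estimate we condition on everything drawn earlier.

By John's theorem [3] there is a Euclidean norm $|\cdot|_J$ with $|u|_J\le\|u\|_K\le\sqrt n\,|u|_J$. Each sample in Step 1 differs from its mean by an element of $K$. Thus $\mathbb E\|z_t-\nabla\Phi(\theta_{t-1})\|_K^2\le n/m_2$, and the first inequality fails with probability at most $1/(20T)$.

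By (2.1), the mean of $h_K(g_t-\nabla G(x_t))$ is at most $2/\sqrt{m_3}\le\delta/2$. Changing one sample changes this variable by at most $2/m_3$. By the bounded differences inequality, the second inequality fails with probability at most $e^{-m_3\delta^2/8}\le1/(20T)$. A union bound finishes the proof. □

**Lemma 4.2.** *If (4.1) holds, then $G(y_t)\le G(x_t)-\gamma(|p_t|-\delta)$.*

**Proof.** For $0\le\lambda\le\gamma$, Proposition 3.2(a) and (4.1) give
$$h_K(g_t-\nabla G(x_t-\lambda u_t))\le\delta+2\gamma/\sigma=3\delta .$$
By (3.2), it follows that $\langle\nabla G(x_t-\lambda u_t),u_t\rangle\ge|p_t|-\delta$. Integrate over $\lambda$. □

Arithmetic below is exact. It includes square roots and the drawing of uniform, normal and exponential variables.

**Theorem 4.1.** *Let Assumption A hold and let $N\ge1$. With probability at least $3/4$, DSA returns an $\varepsilon$-solution of (P). It makes at most*
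$$C\sqrt n\,N^{7/4}\ln(2nN)$$
*subgradient calls. It can be implemented with a number of geometry calls and arithmetic operations polynomial in $n$, $N$ and $\ln(R/r)$.*

**Proof.** Assume the events of Proposition 3.1 and Lemma 4.1, and put $D_t=A_t(G(y_t)-G(x^*))$. Since $A_{t-1}(x_t-y_{t-1})=a_t(z_t-x_t)$, convexity gives

$$A_t(G(x_t)-G(x^*))-D_{t-1}\le a_t\langle\nabla G(x_t),z_t-x^*\rangle .\tag{4.2}$$

We have $z_t-x^*\in K$, $h_K(\nabla G(x_t)-p_t)\le4\delta$ and $h_K(p_t)\le1+3\delta\le2$. Together with (4.1), these give

$$\langle\nabla G(x_t),z_t-x^*\rangle\le\langle p_t,\nabla\Phi(\theta_{t-1})-x^*\rangle+6\delta .\tag{4.3}$$

Combine (4.2), (4.3), Proposition 3.2(b) and Lemma 4.2 to obtain
$$\begin{aligned}D_t-D_{t-1}\le{}&\Phi(\theta_t)-\Phi(\theta_{t-1})-a_t\langle p_t,x^*\rangle\\&+\big(\tfrac12a_t^2-\gamma A_t\big)|p_t|+6\delta a_t+\gamma\delta A_t .\end{aligned}$$
The coefficient of $|p_t|$ is nonpositive, and $\gamma A_t\le\gamma Ta_t\le a_t$. Summing over $t$ and using Proposition 3.2(b) again,
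$$D_T\le\Phi(\theta_T)-\langle\theta_T,x^*\rangle-\Phi(0)+7\delta A_T\le\tfrac12+7\delta A_T .$$
Since $2A_T\ge\gamma T^2\ge1/\delta$, we get $G(y_T)-G(x^*)\le8\delta$. Hence $F(y_T)-f^*\le9\delta=\varepsilon$, and the output is an $\varepsilon$-solution. The number of subgradient calls is $Tm_3$, which has the stated order.

Two operations need comment. First, $U$ is a uniform point of the unit ball of $\|\cdot\|$ multiplied by an independent Gamma$(n+1)$ variable. Such a point can be sampled within any inverse polynomial total variation distance in polynomial time [19]. We make the sum of these errors at most $1/20$, so the total failure probability is at most $1/5$.

Second, both sides of (3.1) are convex programs whose data can be evaluated from $h_X$ to any accuracy in polynomial time. The ellipsoid method solves them to the accuracy required in (3.2) [13]. The radii involved have polynomially bounded logarithms, since Proposition 3.1 bounds the condition number of $H$ by $4n(n+1)(R/r)^2$. A run that exceeds the resulting time bound is stopped. □

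**Remark 4.1.** DSA uses no function values. The proof is unchanged if each call returns a fresh unbiased estimate of a subgradient with dual norm at most $L$. In particular, when $f$ is an average of convex $L$-Lipschitz functions, one random component per call suffices.

## 5. Lower bounds

In this section a method may make $Q\ge1$ geometry calls and any amount of other computation. Put
$$\tau=4\sqrt{\ln(2nQ)/n}.$$
Let $b$ be a unit vector, and let $e$ be uniform on the unit sphere of a subspace of dimension at least $n/2$. The spherical cap estimate [3] gives

$$\Pr\{|\langle e,b\rangle|>\tau\}\le2\exp(-n\tau^2/4)=2(2nQ)^{-4}.\tag{5.1}$$

All the instances below have $R/r$ polynomial in $n$. Their mirror maps come from the following variant of the $\ell_p$ construction in [6].

**Proposition 5.1.** *Let $\rho>0$ and $\|u_i\|\le1$ for $i=1,\dots,M$. Suppose that $\|x\|\le|x|/\rho$ for all $x$, and that*
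$$X\subset4\big(\operatorname{conv}\{\pm u_i\}+\rho B\big).$$
*Then $X$ has a mirror map of range at most $C\ln(2M)$.*

**Proof.** Let $q=2+\ln M$ and
$$\varphi(g)=\tfrac12\Big(\sum_i|\langle u_i,g\rangle|^q\Big)^{2/q}+\tfrac12\rho^2|g|^2 .$$
Half the squared $\ell_q$ norm is $(q-1)$-smooth for the $\ell_q$ norm [17]. Also $M^{1/q}\le3$ and $\rho|g|\le\|g\|_*$. Hence $\varphi$ is $9q$-smooth for $\|\cdot\|_*$, and $\psi=9q\,\varphi^*$ is 1-strongly convex. It is continuously differentiable because $\varphi$ is strongly convex.

Put $\nu=\max_i|\langle u_i,g\rangle|+\rho|g|$. Then $\varphi(g)\ge\nu^2/4$ and $h_X(g)\le4\nu$. Thus $0\le\varphi^*\le16$ on $X$. □

We now construct a body containing a long chain of points, each hidden from the geometry oracle by its predecessors. Choose integers $m,d\ge1$ and $0<\rho\le1$ with

$$md\le n/2,\qquad m\rho\tau\sqrt d\le1 .\tag{5.2}$$

Take orthonormal vectors $e_{j,i}$ and signs $\xi_{j,i}$, for $j\le m$ and $i\le d$. Those with first index $j$ form *group $j$*. Let $B_j$ be the Euclidean unit ball in the span of group $j$, and let $E_j$ be the span of the first $j$ groups. Put
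$$v_0=0,\qquad v_j=v_{j-1}+\frac\rho{\sqrt d}\sum_i\xi_{j,i}e_{j,i},\qquad c_j=2-\frac jm,$$
$$Y=\{y\in B:|\langle e_{j,i},y\rangle|\le\tau\text{ for all }j,i\},$$

$$X=\operatorname{conv}\bigcup_{j=1}^m\big(\{\pm v_{j-1}\}+\rho B_j+c_jY\big)+\rho B .\tag{5.3}$$

The norm is the one with unit ball $X$. Then

$$\|v_j\|\le1,\qquad\|x\|\le|x|/\rho,\qquad\|e_{j,i}\|_*\le2\rho+2\tau .\tag{5.4}$$

For $\|w\|$ and $h_X(w)$, the oracle returns the subgradient and the maximizer of least Euclidean length. Its answers about $\operatorname{dist}(w,X)=(\|w\|-1)_+$ are derived from those about $\|w\|$, with nearest point $w/\max\{1,\|w\|\}$.

**Lemma 5.1.** *Let $1\le j\le m$, and let $b\perp E_j$ be a unit vector with*

$$|\langle e_{l,i},b\rangle|\le\tau\qquad\text{for all }l>j\text{ and all }i .\tag{5.5}$$

*Then $h_X(b)\le3$. The answer to a geometry call at $w\in V=E_j+\mathbb Rb$ is determined by $w$, $b$, the vectors of groups $1,\dots,j$, and the signs of groups $1,\dots,j-1$.*

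**Proof.** Let $P$ be the orthogonal projection onto $V$, and put
$$Y_V=\{y\in B\cap V:|\langle e_{l,i},y\rangle|\le\tau\text{ for }l\le j\text{ and all }i\},$$
$$X_V=\operatorname{conv}\bigcup_{l\le j}\big(\{\pm v_{l-1}\}+\rho B_l+c_lY_V\big)+\rho(B\cap V).$$
The set $X_V$ depends only on the listed data. By (5.5), $Y_V\subset Y$, so $X_V\subset X\cap V$.

Conversely, $PY\subset Y_V$ and $[-b,b]\subset Y_V$. For $l>j$, conditions (5.2) and (5.5) give $P(\rho B_l)\subset m^{-1}Y_V$. Also
$$\pm v_{l-1}+\rho B_l\subset\pm v_{j-1}+\rho(B_j+\dots+B_l).$$
Since $c_l+(l-j)/m=c_j$, it follows that
$$P(\pm v_{l-1}+\rho B_l+c_lY)\subset\pm v_{j-1}+\rho B_j+c_jY_V .$$
Hence $PX\subset X_V$, and so $PX=X\cap V=X_V$. In particular $h_X(b)\le2+\rho\le3$.

The map $P$ sends $X$ into itself, and therefore sends the polar $X^\circ$ into itself. So for $w\in V$, the shortest maximizers of $\langle w,\cdot\rangle$ over $X$ and over $X^\circ$ lie in $V$, as does the Euclidean projection of $w$ onto $X$. Finally, $X^\circ\cap V$ is the polar of $X_V$ within $V$. All the answers can thus be computed from $X_V$. □

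Both proofs below simulate the method while disclosing the groups in order. At *stage $j$*, the vectors of the first $j$ groups have been drawn and the signs of the first $j-1$ groups have been disclosed. The simulation starts at stage 1.

For a query $w$, let $b$ be its normalized component orthogonal to $E_j$. If that component is zero, choose a unit vector $b\perp E_j$ by a fixed rule. The simulation answers from $X_V$. We call a run *regular* if every such $b$ satisfies (5.5).

At most $Q+n$ vectors $b$ will be formed. Each later vector $e_{l,i}$ will be uniform, given the past, on the sphere of a subspace of dimension at least $n/2$. By (5.1),

$$\Pr\{\text{the run is not regular}\}\le2n(Q+n)(2nQ)^{-4}\le1/16 .\tag{5.6}$$

The first objective combines Nemirovski's chain of shifted affine functions [24] with the random sign argument of [8,25].

**Theorem 5.1.** *Let $2\tau\le\varepsilon\le1/4$. Consider a randomized method with at most $Q$ geometry calls and $k$ subgradient calls, where*
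$$k+1\le\frac1{1100\,\tau\varepsilon}=\frac1{4400\,\varepsilon}\sqrt{\frac n{\ln(2nQ)}} .$$
*There is an instance of Assumption A, with $L=4$ and $\Theta=C\ln n$, on which the method fails to return an $\varepsilon$-solution with probability at least $3/4$.*

**Proof.** Take $\rho=1$, $d=\lfloor(4\varepsilon)^{-2}\rfloor$ and $m=\lfloor(6\tau\sqrt d)^{-1}\rfloor$. Then $m,d\ge1$, (5.2) holds, and
$$md\ge\frac{\sqrt d}{12\tau}\ge\frac1{68\tau\varepsilon}\ge16(k+1).$$
Choose the orthonormal system and the signs uniformly and independently. Proposition 5.1, applied to the $v_j$, gives $\Theta=C\ln n$. Let
$$f(x)=\max_{j,i}\big\{-\xi_{j,i}\langle e_{j,i},x\rangle+3\tau(m-j)\|x\|\big\}.$$
The oracle uses the lexicographically first maximizing pair. By (5.4), $f$ is convex and 4-Lipschitz, and
$$f^*\le f(v_m)\le-d^{-1/2}+3\tau m\le-\tfrac12d^{-1/2}\le-2\varepsilon .$$

Treat the output as one more subgradient call. Simulate a call at $x$ by the following scan. Disclose the remaining signs of the current group in decreasing order of $|\langle e_{j,i},x\rangle|$, breaking ties by increasing index. Stop at the first pair with $\xi_{j,i}\langle e_{j,i},x\rangle\le0$. If the group is exhausted first, pass to the next stage and continue. When the scan stops, form $b$ from $x$, compute the norm and its subgradient from $X_V$, and answer using the terms with disclosed signs.

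Each sign stops the scan with conditional probability at least $1/2$. So the expected total number of disclosed signs is at most $2(k+1)\le md/8$. With probability at least $7/8$ the signs never run out. By (5.6), with probability at least $3/4$ this holds and the run is regular. Assume both events.

Suppose a scan stops at $(j,i)$. The corresponding term of $f$ equals
$$|\langle e_{j,i},x\rangle|+3\tau(m-j)\|x\|\ge0 .$$
By the order of the scan, no undisclosed term of group $j$ is larger, and an equal one has a larger index. For $l>j$, Lemma 5.1 gives
$$|\langle e_{l,i'},x\rangle|\le\tau|\langle b,x\rangle|\le3\tau\|x\|,$$
so no term of a later group is larger either. Thus the first maximizing pair has a disclosed sign.

By induction on the calls, the simulated run coincides with the true run. Its output satisfies $f(x)\ge0>f^*+\varepsilon$. Averaging over the instance proves the theorem. □

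For polynomial $Q$, this lower bound is of order $\sqrt{nN}/\ln n$.

Against a deterministic method we can use a much longer chain and then discard the part of the body that the method has not seen. The latter idea comes from lower bounds for volume computation [4].

**Theorem 5.2.** *Consider a deterministic method with at most $Q$ geometry calls and $k$ subgradient calls, where*
$$k+1\le\frac n{16\ln(2nQ)} .$$
*There is an instance of Assumption A, with $L=4$ and $\Theta=C\ln(2nQ)$, on which its output $x$ satisfies $f(x)-f^*\ge1$.*

**Proof.** Take $d=1$, $\rho=\tau$ and $m=k+1$, and drop the index $i$. Then (5.2) holds and $2m\le n/2$. We may assume that the method makes exactly $k$ subgradient calls, at $x_1,\dots,x_k$, and returns $x_m$. Let
$$f(x)=\max_{j\le m}\{-\xi_j\langle e_j,x\rangle/\tau\},$$
with the oracle using the first maximizing index.

Draw $e_1$ uniformly. When $x_j$ is submitted at stage $j$, choose $\xi_j$ so that $\xi_j\langle e_j,x_j\rangle\le0$, and answer from the first $j$ terms. If $j<m$, then draw $e_{j+1}$ uniformly among the unit vectors orthogonal to $e_1,\dots,e_j,x_1,\dots,x_j$.

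At $x_j$, term $j$ is nonnegative and all later terms vanish. So the answers are correct, $f(x_m)\ge0$, and $f(v_m)=-1$. By (5.6) some run is regular, and we fix one. Its geometry answers are correct for $X$.

For each geometry call at $w$, mark the returned maximizer, the Euclidean projection, and $w/\|w\|$ if $w\ne0$. Every marked point has a representation in (5.3) that uses a single element $y\in Y$. To see this, replace the elements of $Y$ in a convex combination by their average, weighted by the coefficients with which they appear.

Let $Y'$ be the symmetric convex hull of $0$ and these at most $3Q$ elements. Define $X'$ by (5.3) with $Y'$ in place of $Y$, and use the norm whose unit ball is $X'$. Since $X'\subset X$, every supporting inequality returned by the oracle remains valid. Since $X'$ contains the marked points, all the geometry answers remain correct. With an oracle that gives these answers, the method performs the same run on $X'$.

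The new norm dominates the old one, so $f$ is 4-Lipschitz by (5.4). The body $X'$ contains $\rho B$, $Y'$ and all the $v_j$, and
$$X'\subset\operatorname{conv}\{\pm v_j\}+2Y'+2\rho B .$$
Proposition 5.1 applies with $M\le m+3Q$. As $v_m\in X'$, the error is at least 1. □

One might hope to obtain Theorem 4.1 by constructing, at random, a mirror map of range about $\sqrt n$. The next result excludes this. It uses a single hidden direction, in the spirit of [9].

**Proposition 5.2.** *Suppose that a procedure defines, from a random seed, a function $\psi$ on $X$, each value of which is computed with at most $Q$ geometry calls, preprocessing included. Suppose that on every instance with $\Theta=1$, this function is a mirror map of range at most $\Theta'$ with probability at least $3/4$. Then $\Theta'\ge n/(2048\ln(2nQ))$.*

**Proof.** For a unit vector $e$, let $X_e$ be the unit ball of the norm $\|x\|=\max\{|x|,|\langle e,x\rangle|/(2\tau)\}$. The mirror map $\frac12(|x|^2+\langle e,x\rangle^2/(4\tau^2))$ has range at most 1. At any $w$ with $|\langle e,w\rangle|\le2\tau|w|$, let the oracle answer as it does for the Euclidean ball $B$. These answers are correct. Let $\psi_e$ and $\psi_0$ be the functions obtained for $X_e$ and $B$ from the same seed.

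Choose $i$ uniformly in $\{0,\dots,n-1\}$, $x$ uniformly on the sphere $|x|^2=\frac12+\frac i{2n}$, and $e\perp x$ uniformly. Put $h=e/\sqrt{2n}$ and
$$\Delta\psi=\psi(x+h)+\psi(x-h)-2\psi(x).$$
The three points lie in $X_e$. Given $i$, each of $x\pm h$ is uniform on the sphere with index $i+1$. If $\psi_0$ is convex with range at most $\Theta'$, then $\Delta\psi_0\ge0$, and telescoping over $i$ gives $\mathbb E\Delta\psi_0\le2\Theta'/n$. In that case $\Delta\psi_0\le16\Theta'/n$ except with probability $1/8$.

Given any one of the three points, the component of $e$ along it has length at most $n^{-1/2}\le\tau$, and the remaining component has a uniform direction. By (5.1), $\psi_e$ and $\psi_0$ agree at all three points except with probability $6Q(2nQ)^{-4}\le1/8$.

The failure probabilities sum to at most $\frac14+\frac14+\frac18+\frac18<1$. So for some outcome both functions are mirror maps, and
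$$\frac1{8n\tau^2}\le\|h\|^2\le\Delta\psi_e=\Delta\psi_0\le\frac{16\Theta'}n .\qquad\square$$

## 6. Explicitly described sets

We now remove the geometry oracle and work in the Turing model. Queries are rational vectors. The numbers in the answers have the form $a+b\sqrt c$ with $a,b,c$ rational, and are given exactly.

A *one-way permutation* is a polynomial-time computable family of bijections $\pi$ of $\{0,1\}^\kappa$ with the following property. Every randomized polynomial-time algorithm finds $\pi^{-1}(s)$, for uniform $s$, with *negligible* probability, that is, with probability eventually smaller than every inverse power of $\kappa$.

We replace the random directions of Section 5 by encodings of successive preimages under $\pi$. Such chains are due to Lamport [20], and inversion by list decoding goes back to Goldreich and Levin [12]. Blum [7] used one-way functions to obtain lower bounds for online classification. The additional difficulty here is that linear optimization over $X$ must be easy in every direction, including the directions that expose hidden points.

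Fix an integer $a\ge1$. In this section $m=\kappa^a$, $\tau=1/(8m)$, and $q$ is the least power of 4 with $q\ge1024m^2\kappa$. For $s\in\{0,1\}^\kappa$, let $P_s$ be the polynomial over $\mathbb F_q$ with coefficient vector $s$. Let $e(s)\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of its graph. This is a rational unit vector.

**Lemma 6.1.** *Given a rational $w\in\mathbb R^{q^2}$, one can list in deterministic polynomial time all $s$ with $|\langle e(s),w\rangle|>\tau|w|$.*

**Proof.** We use the weighted decoding theorem of Guruswami and Sudan [14]. Given nonnegative integer weights $W$ on $\mathbb F_q^2$, it lists all polynomials of degree at most $\kappa$ whose graphs have weight greater than $\sqrt\kappa\,|W|$. It runs in time polynomial in $q$ and the total weight.

Assume $w\ne0$, and take $W_z=\lceil q|w_z|/|w|\rceil$ for $z\in\mathbb F_q^2$. Then $|W|\le2q$. If $|\langle e(s),w\rangle|>\tau|w|$, the graph of $P_s$ has weight greater than
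$$q^{3/2}\tau\ge4q\sqrt\kappa\ge2\sqrt\kappa\,|W| .\qquad\square$$

Let $n=mq^2$. Split $x\in\mathbb R^n$ into $m$ blocks $x^{(l)}\in\mathbb R^{q^2}$, and use the norm
$$\|x\|=\max_l|x^{(l)}| .$$
For $s\in\{0,1\}^\kappa$ put $s_j=\pi^{-j}(s)$. Let $e_j$ have block $j$ equal to $e(s_j)$ and all other blocks zero. With $v_j=e_1+\dots+e_j$ and $c_j=2-j/m$, define
$$X_s=\operatorname{conv}\bigcup_{j=0}^m\big(\{\pm v_j\}+c_jB\big),\qquad f_s(x)=\max_{1\le j\le m}\{-\langle e_j,x\rangle+2\tau(m-j)\|x\|\}.$$
Then $B\subset X_s\subset nB$, and $f_s$ is convex and 2-Lipschitz. Its oracle uses the first maximizing index. For the norm it uses the first longest block, and the subgradient $0$ at the origin.

**Theorem 6.1.** *Let $\pi$ be a one-way permutation, let $0<\alpha<1/5$, and choose $a$ with $a/(5a+2)>\alpha$. Then:*

(a) *Given $s$ and a rational $w$, the value $h_{X_s}(w)$ and a maximizer can be computed exactly in deterministic polynomial time.*

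(b) *Every $X_s$ has a mirror map of range at most $C\ln n$. With this map, mirror descent finds a $\frac12$-solution for every convex 2-Lipschitz function in $O(\ln n)$ steps.*

(c) *Let $s$ be uniform. A randomized polynomial-time algorithm that receives $s$ and makes at most $n^\alpha$ subgradient calls to $f_s$ finds a $\frac12$-solution over $X_s$ with negligible probability.*

**Proof.** (a) We have
$$h_{X_s}(w)=\max_{0\le j\le m}\{|\langle v_j,w\rangle|+c_j|w|\}.$$
Apply Lemma 6.1 to each block $w^{(l)}$. A listed string $s'$ equals $s_l$ exactly when $\pi^l(s')=s$, which can be tested. Let $J$ be the largest $l$ for which $s_l$ is found, or $0$ if there is none.

For $l>J$ we have $|\langle e_l,w\rangle|\le\tau|w|\le|w|/m$. So no term with index above $J$ exceeds term $J$. From $s_J$ we compute $s_{J-1},\dots,s_1$ by applying $\pi$, and hence all the terms up to $J$. For $w\ne0$, a maximizer is $\pm v_j+c_jw/|w|$ with the best index and sign.

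(b) Apply Proposition 5.1 to the $v_j$, with $\rho=1$.

(c) Since $n\le2^{24}\kappa^{5a+2}$, we have $n^\alpha\le m-1$ for large $\kappa$. We may assume that the algorithm queries $x_1,\dots,x_{m-1}$ and returns $x_m$. Call $x_j$ *early* if $|\langle e_l,x_j\rangle|>\tau\|x_j\|$ for some $l\ge j$.

If $x_j$ is not early, no term of $f_s(x_j)$ with index above $j$ exceeds term $j$. The answer can then be computed from $s_1,\dots,s_j$.

If $x_m\in X_s$ is not early, then $f_s(x_m)\ge-\tau\|x_m\|\ge-3\tau$. On the other hand $f_s(v_m)\le-3/4$, so the error exceeds $1/2$ for $m\ge2$. Thus every successful run contains an early point.

Suppose the algorithm succeeds with probability $p$. Given a uniform string $s'$, we invert $\pi$ as follows. Choose $j\in\{1,\dots,m\}$ uniformly, put $s_{j-1}=s'$, and compute $s_{j-2},\dots,s_0$. Because $\pi$ is a bijection, $s=s_0$ is uniform and independent of $j$. Run the algorithm on $s$ until it produces $x_j$, answering call $i<j$ from the first $i$ terms of $f_s$.

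With probability at least $p/m$, the first early point of the true run is $x_j$. In that case the simulation is exact. Lemma 6.1, applied to some block $l\ge j$ of $x_j$, then lists $s_l$, and $\pi^{l-j}(s_l)=s_j=\pi^{-1}(s')$. Trying all blocks and all listed strings takes polynomial time. Hence $p/m$, and therefore $p$, is negligible. □

By (a) and the ellipsoid method [13], Euclidean projections onto $X_s$ can also be approximated to any accuracy in polynomial time. Moreover, the single string $s_m$ yields an explicit formula for the conjugate of the mirror map in (b). That map has a short description but cannot be found efficiently.

## 7. Concluding remarks

The almost dimension-free estimate for mirror descent relies on knowledge of the feasible set that cannot, in general, be acquired in polynomial time. At low accuracy and under Assumption A, the worst-case cost of lacking this knowledge is $\sqrt n$ subgradients for randomized methods and $n$ for deterministic ones, up to logarithmic factors. DSA is a complexity result, and we have not tried to make its polynomial running time small. The following questions remain open.

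- For larger $N$ our bounds are $\sqrt{nN}$ from below and $\sqrt n\,N^{7/4}$ from above, up to logarithms. The upper bound improves on cutting planes only for $N$ below roughly $n^{2/7}$. What is the optimal dependence on $N$?
- DSA queries $f$ outside $X$. Can the exponent $1/2$ be attained for every $X$ and every norm with feasible queries only?
- Can the exponent $1/5$ in Theorem 6.1 be raised to $1/2$? Does a polynomial lower bound hold for sets given by linear or semidefinite programs of polynomial size?
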